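\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\LNP}{\mathrm{LNP}}
\newcommand{\Rinfo}{R_d^{\mathrm{info}}}

\title{A Short Proof of the Three-Cost Bound for Neural Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent neural process approximates a Gaussian process (GP) posterior in one forward pass. \citet{young2026costs} bounds the expected Kullback--Leibler (KL) divergence between the two predictives by the costs of label contamination, an information bottleneck, and amortization. We give a short proof of this bound, with a smaller leading constant. The original argument compares the GP with a truncated GP through a Neumann expansion of the inverse kernel matrix. We compare the GP variance with a constant, using one explicit linear predictor and the variance of a sample mean. For almost every target, and for every target if the eigenfunctions are uniformly bounded, this also removes the tail assumption and the unquantified information-loss term, and improves the dependence on the spectral tail from linear to quadratic. A brief Efron--Stein argument covers the remaining targets.
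\end{abstract}

\section{Introduction}

Gaussian process regression \citep{rasmussen2006} has a closed-form posterior, at a price that is cubic in the number $n$ of observations. Neural processes \citep{garnelo2018} avoid that price by averaging $d$ learned features over the observations and decoding a prediction from the average. For a latent neural process (LNP) with a linear decoder, \citet[Theorem~3]{young2026costs} bounds what is lost in KL divergence. Most of the work in that theorem concerns the bottleneck, that is, how well the GP variance can be estimated from the averaged features. Young splits the kernel matrix into a head and a tail, whitens by the head, expands the inverse in a Neumann series, and estimates the resulting terms.

Spectral tails also control the KL error of sparse variational GPs \citep{burt2020} and of Mercer truncations \citep{daskalakis2022}. Our argument is closer to the older literature on learning curves, surveyed by \citet{sollich2002}. In particular, \citet{ferrari1999} bound the average posterior variance by the error of a suboptimal regressor built from kernel eigenfunctions. We borrow that idea, with the weights of the classical projection estimator \citep[Chapter~1]{tsybakov2009}. What we add is the observation that it settles the bottleneck. The predictor confines the GP variance to a short interval, so even a constant estimates the variance as accurately as the theorem requires.

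This gives: (i) a proof of Young's bound with no matrix perturbation, and with prefactor $1/2$ in place of $3/2$; (ii) an explicit bottleneck bound that needs neither his tail assumption nor his information-loss term; and (iii) quadratic dependence of that bound on the spectral tail, an improvement he raises as an open question. The label estimate and the three-way split follow his paper and are proved again here. Young describes two terms of the bound, $\Rinfo$ and $\mathcal A(d,n)$, only in words. We give them formulas, read from his proofs, in \eqref{eq:info} and \eqref{eq:amort}. Our assumptions and theorems are numbered as his are.

\section{Setup}

\subsection{Gaussian Process}

Let $k$ be a continuous kernel on a compact set $\mathcal X\subset\R^{d_x}$, and put $\kappa_k=\sup_x k(x,x)$. The locations $X=(x_1,\dots,x_n)$ are i.i.d.\ with law $\mu$. The context $C$ consists of the pairs $(x_i,y_i)$ with $y_i=f(x_i)+\epsilon_i$, where $f\sim\mathcal{GP}(0,k)$, the $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2)$, and $X$ are independent, and $\sigma_\epsilon>0$. As in Young's paper, $k$ has a Mercer expansion on $\mathcal X$,
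\[
 k(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad
 \Phi(x)=\bigl(\sqrt{\lambda_j}\,e_j(x)\bigr)_{j\ge1}\in\ell^2,
\]
with continuous eigenfunctions $e_j$ that are orthonormal in $L^2(\mu)$. If $k$ has finite rank, set $\lambda_j=0$ and $e_j=0$ beyond the rank.

Fix a target $x_*$. With $K=(k(x_i,x_l))_{i,l}$ and $\bm k_*=(k(x_*,x_i))_i$, the GP predictive is $p_\GP=\mathcal N(\mu_\GP,v)$, where
\[
 \mu_\GP=\bm k_*^\top(K+\sigma_\epsilon^2I)^{-1}\bm y,\qquad
 v=k(x_*,x_*)-\bm k_*^\top(K+\sigma_\epsilon^2I)^{-1}\bm k_*.
\]
We use only the standard fact that $v$ is the least error of a linear predictor:
\begin{equation}\label{eq:min}
 v=\min_{a\in\R^n}\Bigl\{\Bigl\|\Phi(x_*)-\sum_i a_i\Phi(x_i)\Bigr\|^2+\sigma_\epsilon^2\|a\|^2\Bigr\}.
\end{equation}
To check it, expand the braces as $k(x_*,x_*)-2a^\top\bm k_*+a^\top(K+\sigma_\epsilon^2I)a$ and complete the square. Taking $a=0$ shows that $0\le v\le\kappa_k$.

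\subsection{Latent Neural Process}

\begin{definition}[Latent Neural Process]
An LNP forms the representation $r_C=\frac1n\sum_i h(x_i,y_i)\in\R^d$, draws $z\sim\mathcal N(\mu_z(r_C),\Sigma_z(r_C))$, and predicts with $\mathcal N(w(x_*)^\top z+b(x_*),\sigma_d^2)$.
\end{definition}

Integrating out $z$ gives $p_\LNP=\mathcal N(\mu_\LNP,s)$, where
\[
 \mu_\LNP=w(x_*)^\top\mu_z(r_C)+b(x_*),\qquad
 s=w(x_*)^\top\Sigma_z(r_C)\,w(x_*)+\sigma_d^2.
\]

\subsection{Predictive KL Divergence}

\begin{assumption}\label{ass:var}
Both $v$ and $s$ always lie in an interval $[\sigma_\ell^2,\sigma_u^2]\subset(0,\infty)$.
\end{assumption}

Since $v/s-1-\log(v/s)=\int_s^v\frac{t-s}{ts}\,dt\le\frac{(v-s)^2}{2\sigma_\ell^4}$, the formula for the divergence of two Gaussians gives
\begin{equation}\label{eq:kl}
 \KL(p_\GP\|p_\LNP)
 =\frac12\Bigl(\frac vs-1-\log\frac vs\Bigr)+\frac{(\mu_\GP-\mu_\LNP)^2}{2s}
 \le\frac{(s-v)^2}{4\sigma_\ell^4}+\frac{(\mu_\GP-\mu_\LNP)^2}{2\sigma_\ell^2}.
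\end{equation}

\section{Decomposition of the Variance Error}

We now define the three quantities $L$, $B$ and $D$ that will control $\E(s-v)^2$.

\subsection{Label Contamination}

\begin{assumption}\label{ass:affine}
The encoder has the form $h(x,y)=\phi(x)+\psi(x)y$, where $\|\phi\|\le B_\phi$ and $\|\psi\|\le B_\psi$ on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{ass:lip}
The map $\mu_z$ has Lipschitz constant $L_\mu$, the map $\Sigma_z$ has Lipschitz constant $L_\Sigma$ in operator norm, and $\|w(x_*)\|\le B_w$.
\end{assumption}

Write $\bar\phi_X=\frac1n\sum_i\phi(x_i)$ and $\Lambda=L_\Sigma B_w^2B_\psi$.

\begin{theorem}[Label Contamination Bound; \citealp{young2026costs}]\label{thm:label}
Under Assumptions~\ref{ass:affine} and~\ref{ass:lip},
\[
 L:=\E\,\Var(s\mid X)\le\Lambda^2\bigl(\kappa_k+\sigma_\epsilon^2/n\bigr).
\]
\end{theorem}

\begin{proof}
As a function of $r_C$, the variance $s$ is $L_\Sigma B_w^2$-Lipschitz, and its value at $\bar\phi_X$ depends only on $X$. Hence $\Var(s\mid X)$ is at most $L_\Sigma^2B_w^4$ times
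\[
 \E\bigl[\|r_C-\bar\phi_X\|^2\mid X\bigr]
 =\frac1{n^2}\sum_{i,l}\psi(x_i)^\top\psi(x_l)\bigl(k(x_i,x_l)+\sigma_\epsilon^2\delta_{il}\bigr)
 \le B_\psi^2\Bigl(\kappa_k+\frac{\sigma_\epsilon^2}{n}\Bigr).\qedhere
\]
\end{proof}

\subsection{Information Bottleneck}

The best estimator of $v$ from $\bar\phi_X$, written $g_d^*(\bar\phi_X)$ by Young, and its error are
\[
 g=\E[v\mid\bar\phi_X],\qquad B=\E(v-g)^2.
\]
For $m\ge1$, put
\[
 \tau_m=\tau_m(k,x_*)=\sum_{j>m}\lambda_je_j(x_*)^2,\qquad
 N_m=\sum_{j\le m}e_j(x_*)^2.
\]

\begin{theorem}[Information Bottleneck Bound]\label{thm:bottleneck}
For every encoder, every target, and all $m,n\ge1$,
\[
 B\le\tau_m^2+2\kappa_k(\kappa_k+\sigma_\epsilon^2)\,\frac{N_m}{n}.
\]
\end{theorem}

\begin{proof}
Let $u$ be $\Phi(x_*)$ with all coordinates after the $m$th set to zero, so that $\|\Phi(x_*)-u\|^2=\tau_m$. Let $p(x)=\sum_{j\le m}e_j(x_*)e_j(x)$. By orthonormality,
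\[
 \E[p(x_i)\Phi(x_i)]=u,\qquad \E[p(x_i)^2]=N_m.
\]
Choosing $a_i=p(x_i)/n$ in \eqref{eq:min} gives
\[
 v\le2\tau_m+2W,\qquad
 W:=\Bigl\|u-\frac1n\sum_ip(x_i)\Phi(x_i)\Bigr\|^2+\frac{\sigma_\epsilon^2}{n^2}\sum_ip(x_i)^2.
\]
The first term of $W$ is the squared deviation of an i.i.d.\ sample mean from its expectation, and $\|\Phi\|^2\le\kappa_k$. Therefore $\E W\le(\kappa_k+\sigma_\epsilon^2)N_m/n$. Since $0\le v\le\kappa_k$,
\[
 (v-\tau_m)^2=\tau_m^2+v(v-2\tau_m)\le\tau_m^2+2\kappa_kW.
\]
Finally, $B\le\E(v-\tau_m)^2$, because $g$ is at least as good an estimator as the constant $\tau_m$.
\end{proof}

It remains to put this in Young's form. Call the target \emph{regular} if $\gamma:=\sup_mN_m/m^2$ is finite. For any kernel, $\mu$-almost every target is regular, because $\gamma\le\sum_je_j(x_*)^2/j^2$ and this series has $\mu$-integral at most $\pi^2/6$. Every target is regular if the eigenfunctions are uniformly bounded, as Young takes them to be when deriving his kernel-dependent rates.

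\begin{corollary}[Regular Targets]\label{cor:regular}
Fix any $C_S>0$ and a regular target. There is a constant $c$, independent of $d$, $n$ and the network, such that $B\le C_S\tau_d+c\,d^2/n$ for all $d,n\ge1$.
\end{corollary}

\begin{proof}
As $\tau_m\downarrow0$, some $d_0\ge1$ has $\tau_{d_0}\le C_S$. Apply Theorem~\ref{thm:bottleneck} with $m=d_0d$, for which $\tau_m^2\le C_S\tau_d$ and $N_m\le\gamma d_0^2d^2$.
\end{proof}

Young's last two assumptions, and his information-loss term, are needed only for the remaining null set of targets.

\begin{assumption}\label{ass:mercer}
The vector $\phi(x)$ consists of the first $d$ coordinates of $\Phi(x)$.
\end{assumption}

\begin{assumption}\label{ass:tail}
With $K_H=(\phi(x_i)^\top\phi(x_l))_{i,l}$, $K_T=K-K_H$ and $A=K_H+\sigma_\epsilon^2I$, almost surely $\|A^{-1/2}K_TA^{-1/2}\|_{\mathrm{op}}<1$.
\end{assumption}

Young's proof compares $\bar\phi_X$ with the full list of head evaluations $H=(\phi(x_1),\dots,\phi(x_n))$. The information loss is the extra error from knowing only their mean:
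\begin{equation}\label{eq:info}
 \Rinfo=\E\bigl(\E[v\mid H]-g\bigr)^2.
\end{equation}

\begin{proposition}[Arbitrary Targets]\label{prop:all}
Under Assumptions~\ref{ass:mercer} and~\ref{ass:tail}, every target satisfies $B\le24\kappa_k^2/n+\Rinfo$.
\end{proposition}

This is a second short consequence of \eqref{eq:min}, proved in Appendix~\ref{app:proof}.

\subsection{Amortization Gap}

The network need not output the best estimator $g$. Its squared bias relative to $g$ is
\[
 D=\E\bigl(g-\E[s\mid X]\bigr)^2.
\]
The proof of Young's Theorem~3 collects this quantity and the error in the mean into the amortization term, with the following weights:
\begin{equation}\label{eq:amort}
 \mathcal A(d,n)=\frac{3D}{2\sigma_\ell^4}+\frac{\E(\mu_\GP-\mu_\LNP)^2}{2\sigma_\ell^2}.
\end{equation}

\begin{remark}
Young's theorem states no rate for $\mathcal A$, and we claim none. His proof mentions a rate of order $1/n$ for $D$, citing a calculation for an optimal estimator of the latent covariance. Such a rate cannot follow from Assumptions~\ref{ass:var}--\ref{ass:tail} alone. They allow $\sigma_d^2\ge2\kappa_k$, in which case $D\ge\kappa_k^2$.
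\end{remark}

\section{Combined Upper Bound}

\begin{theorem}[Decomposition of the predictive KL]\label{thm:main}
Fix any $C_S>0$. Under Assumptions~\ref{ass:var}--\ref{ass:tail}, every target satisfies
\begin{equation}\label{eq:main}
 \E_C\bigl[\KL(p_\GP\|p_\LNP)\bigr]
 \le\frac1{2\sigma_\ell^4}\Bigl(\Lambda^2\kappa_k+\frac{\Lambda^2\sigma_\epsilon^2}{n}+C_S\,\tau_d(k,x_*)+R_d(k,n)\Bigr)+\mathcal A(d,n),
\end{equation}
where $R_d(k,n)=O(d^2/n)+\Rinfo$, with an implied constant independent of $d$, $n$ and the network. At a regular target, Assumptions~\ref{ass:mercer} and~\ref{ass:tail} and the term $\Rinfo$ can all be omitted.
\end{theorem}

\begin{proof}
Since $v$ is a function of $X$,
\[
 \E(s-v)^2=L+\E\bigl(\E[s\mid X]-v\bigr)^2\le L+2B+2D.
\]
By \eqref{eq:kl} and \eqref{eq:amort}, the expected divergence is therefore at most $(L+B)/(2\sigma_\ell^4)+\mathcal A(d,n)$. Bound $L$ by Theorem~\ref{thm:label}. Bound $B$ by Corollary~\ref{cor:regular} at a regular target, and by Proposition~\ref{prop:all} otherwise.
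\end{proof}

Young's Theorem~3 follows on taking his value of $C_S$, a multiple of $\kappa_k/\sigma_\epsilon^4$, and enlarging the prefactor to $3/(2\sigma_\ell^4)$. At regular targets this deduction does not depend on \eqref{eq:info}, since it holds for any nonnegative reading of $\Rinfo$. When $\Rinfo$ is omitted, the implied constant may depend on the kernel, $\mu$, $\sigma_\epsilon$, $C_S$ and the target. When it is kept, Proposition~\ref{prop:all} gives the constant $24\kappa_k^2$ for all targets at once.

\subsection{Illustration}

A small example shows why we bypass the truncated GP. The Neumann argument in \citet[Appendix~B.2]{young2026costs} concludes that $(v-v_H)^2\le C_S\tau_d$, where $v_H$ is the posterior variance under the first $d$ Mercer terms. This intermediate inequality can fail. Let $\mu$ be uniform on $[-1,1]$, and take $k(x,x')=1+xx'$, $\sigma_\epsilon=1$, $n=d=1$ and $x_*=0$. The eigenfunctions are $1$ and $\sqrt3\,x$, with eigenvalues $1$ and $1/3$. The norm in Assumption~\ref{ass:tail} is $x_1^2/2<1$, and
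\[
 \tau_1=0,\qquad v_H=\frac12,\qquad v=1-\frac1{2+x_1^2}.
\]
Thus the tail at the context locations affects $v$ even when the tail at the target vanishes. Here $\phi$ is constant, so $\Rinfo=0$, while $B>0$. The $O(d^2/n)$ term must absorb this effect. It should be read as an order bound, as Young displays it, and cannot be identified with the variance of $\bar\phi_X$.

\section{Discussion}

The bottleneck bound follows from the smallness of the posterior variance under i.i.d.\ sampling. Taking $m=d$ in Theorem~\ref{thm:bottleneck} gives $B\le\tau_d^2+O(d^2/n)$ at regular targets, and $B\le\tau_d^2+O(d/n)$ for uniformly bounded eigenfunctions. Any kernel-specific estimate of $\tau_d$ can therefore be inserted in squared form.

Theorem~\ref{thm:bottleneck} never uses the representation, so it applies equally to second-order pooling or attention. Letting $n\to\infty$ and then $m\to\infty$ also shows that $B\to0$ for fixed $d$. The term $C_S\tau_d$ is thus not a floor on the absolute variance error. Showing that a wide representation is necessary calls for a different quantity, such as the error in the posterior mean studied by \citet{young2026capacity}.

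The bound inherits one limitation from its original formulation. Placing all locations at $x_*$ gives $v\le\sigma_\epsilon^2/n$, so the constant $\sigma_\ell$ in Assumption~\ref{ass:var} must shrink with $n$. This is avoided by predicting the noisy label, whose GP variance is $v+\sigma_\epsilon^2$. That change shifts $v$ and $g$ equally and leaves $B$ and $\Rinfo$ unchanged, so Theorem~\ref{thm:main} holds for that convention with the same proof.

\begin{thebibliography}{10}

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Burt et~al.(2020)]{burt2020}
D.~R. Burt, C.~E. Rasmussen, and M.~van~der Wilk.
Convergence of sparse variational inference in Gaussian processes regression. \emph{Journal of Machine Learning Research}, 21(131):1--63, 2020.

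\bibitem[Daskalakis et~al.(2022)]{daskalakis2022}
C.~Daskalakis, P.~Dellaportas, and A.~Panos.
How good are low-rank approximations in Gaussian process regression? In \emph{AAAI Conference on Artificial Intelligence}, 2022. arXiv:2004.01584.

\bibitem[Ferrari-Trecate et~al.(1999)]{ferrari1999}
G.~Ferrari-Trecate, C.~K.~I. Williams, and M.~Opper.
Finite-dimensional approximation of Gaussian processes. In \emph{Advances in Neural Information Processing Systems 11}, 1999.

\bibitem[Garnelo et~al.(2018)]{garnelo2018}
M.~Garnelo, J.~Schwarz, D.~Rosenbaum, F.~Viola, D.~J. Rezende, S.~M.~A. Eslami, and Y.~W. Teh.
Neural processes. arXiv:1807.01622, 2018.

\bibitem[Rasmussen and Williams(2006)]{rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem[Sollich and Halees(2002)]{sollich2002}
P.~Sollich and A.~Halees.
Learning curves for Gaussian process regression: Approximations and bounds. \emph{Neural Computation}, 14(6), 2002. arXiv:cond-mat/0105015.

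\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Young(2026a)]{young2026costs}
R.~Young.
Three costs of amortizing Gaussian process inference with neural processes. arXiv:2605.21798, 2026.

\bibitem[Young(2026b)]{young2026capacity}
R.~Young.
Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:all} (Arbitrary Targets)}\label{app:proof}

We use the Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013}. If $Z$ is a square-integrable function of independent variables, and $Z_i$ results from replacing the $i$th variable by an independent copy, then $\Var Z\le\sum_i\E(Z_i-Z)_+^2$.

\begin{proof}
Since $\bar\phi_X$ is a function of $H$, we have $B=\E\,\Var(v\mid H)+\Rinfo$. We show that $\Var(v\mid H)\le24\kappa_k^2/n$ almost surely. For $n=1$ this follows from $0\le v\le\kappa_k$, so let $n\ge2$ and $q=\lfloor n/2\rfloor\ge n/3$.

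By Assumption~\ref{ass:tail} and continuity, $K_T\preceq K_H+\sigma_\epsilon^2I$ for every $X\in(\operatorname{supp}\mu)^n$. Suppose $x,x'\in\operatorname{supp}\mu$ and $\phi(x)=\phi(x')$. Take $q$ locations equal to $x$ and $q$ equal to $x'$. Test the matrix inequality on the vector with entries $1/q$ and $-1/q$ on these two groups, and $0$ on the spare location if $n$ is odd. The head contributes zero, which leaves
\begin{equation}\label{eq:fibre}
 \|\Phi(x)-\Phi(x')\|^2\le2\sigma_\epsilon^2/q\le6\sigma_\epsilon^2/n.
\end{equation}

Given $H$, the locations are still independent. Let $v_i$ be the value of $v$ after replacing $x_i$ by a conditionally independent copy $x_i'$. Then \eqref{eq:fibre} applies to $x_i,x_i'$ almost surely. Let $a$ minimize \eqref{eq:min} for the original locations, so that $\sigma_\epsilon^2\|a\|^2\le v\le\kappa_k$. Using the same $a$ for the new locations, the triangle inequality in $\ell^2\oplus\R^n$ gives
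\[
 \sqrt{v_i}-\sqrt v\le|a_i|\,\|\Phi(x_i)-\Phi(x_i')\|.
\]
Since $\sqrt{v_i}+\sqrt v\le2\sqrt{\kappa_k}$, it follows that
\[
 \sum_i(v_i-v)_+^2\le4\kappa_k\cdot\frac{6\sigma_\epsilon^2}{n}\,\|a\|^2\le\frac{24\kappa_k^2}{n}.
\]
The Efron--Stein inequality, applied conditionally on $H$, completes the proof.
\end{proof}

\end{document}
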